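# The minmax asymmetric Little model and the error of its lifted bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minmax asymmetric Little model with Gaussian interactions, in the limit of large dimensions with a fixed aspect ratio $\alpha$. Stojnic proved a "lifted" lower bound on its ground state energy, which is about $0.24439$ at $\alpha=1$. We determine how far this bound can be improved. It is not exact for any $\alpha>0$. Up to absolute constant factors, its error is $2^{4/(3\alpha)}\exp(-\frac{5e^2}{3\pi}\alpha4^{1/\alpha})$ for $\alpha\le1$ and a constant for $\alpha\ge1$. At $\alpha=1$ the error is below $7\times10^{-5}$, and the ground state energy lies between $0.24438$ and $0.24446$. The proofs start from a recent variational formula for the Ising perceptron. The main step reduces an upper bound on the energy to a majorization inequality between two explicit functions of one variable.

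**Index Terms:** Little models; ground-state energy; discrepancy; replica symmetry breaking.

## 1 Introduction

The asymmetric Little model has two layers of spins, $\mathbf x\in\{\pm1/\sqrt n\}^n$ and $\mathbf y\in\{\pm1/\sqrt m\}^m$, and the Hamiltonian $\mathbf y^TH\mathbf x$. Throughout, $H$ is an $m\times n$ matrix of independent standard normals and $m=\lfloor\alpha n\rfloor$, with $\alpha>0$ fixed as $n\to\infty$. Stojnic [1] studied two ground state problems for this Hamiltonian. One maximizes over both layers. The other, which is our subject, is the minmax form
$$\xi_n=\min_{\mathbf x}\max_{\mathbf y}\mathbf y^TH\mathbf x=\frac1{\sqrt m}\min_{\mathbf x}\|H\mathbf x\|_1,\qquad \xi(\alpha)=\lim_{n\to\infty}\frac{E\xi_n}{\sqrt n}.$$
This is the $\ell_1$ discrepancy of a Gaussian matrix, a multidimensional version of number partitioning.

Let $g$ be a standard normal with density $\phi$ and distribution function $\Phi$. By applying Gordon's inequality [2] to an exponential of the Hamiltonian, Stojnic proved the lifted bound
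$$\xi(\alpha)\ge L(\alpha):=\max_{c>0}\mathcal L(c),\qquad \mathcal L(c)=-\frac1c\log(2\Phi(c))-\frac\alpha c\log Ee^{-c|g|/\sqrt\alpha}.\tag{1}$$
At $\alpha=1$, lifting moves the bound from $0$ to about $0.24439$. No upper bound on $\xi(\alpha)$ is given in [1], so the size of the remaining error was left open.

Several related problems have since been solved. Chen, Issa and Mourrat [3] found the free energy of the max form. Their result shows that the Sherrington–Kirkpatrick lower bound of [1] is exact at $\alpha=1$. For $\ell_\infty$ discrepancy, that is, for the symmetric binary perceptron, the first moment gives the exact threshold [4, 5]. For the Hopfield forms, which use the $\ell_2$ norm, Stojnic [6] evaluated further levels of lifting numerically. Most relevant here, a preprint of OpenAI [7] proves a variational formula for the Ising perceptron at positive temperature; see also [8]. That formula implies that $\xi(\alpha)$ exists. However, it is an infinite-dimensional minimization that is not convex in general. A trial point gives a lower bound on $\xi(\alpha)$, whereas an upper bound must control all trial points at once.

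We take the formula of [7] as our starting point and prove two results. Let
$$\Delta(\alpha)=2^{4/(3\alpha)}\exp\Big(-\frac{5e^2}{3\pi}\,\alpha\,4^{1/\alpha}\Big)\quad(0<\alpha\le1),\qquad \Delta(\alpha)=\Delta(1)\quad(\alpha>1).$$
First, there is an absolute constant $C$ such that
$$C^{-1}\Delta(\alpha)\le\xi(\alpha)-L(\alpha)\le C\Delta(\alpha)\qquad\text{for every }\alpha>0.\tag{2}$$
Second, in the square case,
$$0<\xi(1)-L(1)<7\times10^{-5},\qquad 0.24438<\xi(1)<0.24446.\tag{3}$$

The following heuristic explains the rate and is not used in the proofs. In the lifted solution, the local fields acting on $\mathbf x$ have a small density $\rho$ at zero. Flipping a fraction $\epsilon$ of $\mathbf y$ therefore flips a fraction $\delta\approx\rho\sqrt\epsilon$ of $\mathbf x$. This in turn flips a fraction of about $\sqrt\delta$ of $\mathbf y$. The solution is thus unstable for $\epsilon$ below about $\rho^{2/3}$, and the energy involved is $\rho\epsilon\approx\rho^{5/3}$. We will see that $\Delta(\alpha)=\rho^{5/3+o(1)}$ as $\alpha\to0$.

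This instability is of the kind found by Gardner [9]. Our lower bound exploits it by inserting a level of symmetry breaking near overlap one, as Auffinger, Chen and Zeng [10] did for mixed $p$-spin models. Our upper bound uses the control representation of Auffinger and Chen [11], in the spirit of Mourrat's martingale formula [12]. Similar martingale controls describe what algorithms can reach in perceptron models [13, 14], and budgets integrated against concave test functions appear in [15]. The new ingredient is a choice of martingales whose mean volatility is affine in their second moment. With this choice, one majorization inequality handles every trial point.

Section 2 collects the tools and proves the lower bound in (2). Section 3 derives the majorization criterion and uses it to prove the upper bounds in (2) and (3). Section 4 contains concluding remarks.

## 2 Minmax asymmetric Little form

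The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants, and $\phi_t$ is the $N(0,t)$ density. Most quantities below are expressed through
$$\kappa(x)=\frac{\phi(x)}{\Phi(-x)}=\Big(\int_0^\infty e^{-xv-v^2/2}\,dv\Big)^{-1}.$$
This function is increasing and log-concave, by the integral representation. It is also convex, with $\kappa'(x)=\kappa(x)(\kappa(x)-x)\in(0,1)$; see [16]. We have $\kappa(0)=\sqrt{2/\pi}$ and $Ee^{a|g|}=\kappa(0)/\kappa(-a)$. As $x\to\infty$, $\kappa(x)=x+x^{-1}-2x^{-3}+O(x^{-5})$. The function $\psi(x)=x/\kappa(x)$ increases on $[0,\infty)$ and satisfies $1-\psi(x)\asymp(1+x^2)^{-1}$ there.

### 2.1 Representing the ground state energy

For $s\ge0$ and real $a$, put $T_{s,a}U(x)=a^{-1}\log Ee^{aU(x+\sqrt sg)}$. For $a=0$ this means $EU(x+\sqrt sg)$. These operators are monotone, commute with adding constants, and satisfy $T_{s,a}T_{s',a}=T_{s+s',a}$.

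A *path* is a nonnegative nondecreasing step function on $(0,1)$. Given a partition $0=\zeta_0<\dots<\zeta_k=1$, its value on $(\zeta_i,\zeta_{i+1})$ carries the index $i$. For a path $q$ with values below one, set
$$V_f(q)=T_{q_0,0}\,T_{q_1-q_0,\zeta_1}\cdots T_{1-q_{k-1},1}f(0).$$
For a path $h$, set $h_{-1}=0$, $U_{k-1}=\log\cosh$ and $U_{i-1}=T_{h_i-h_{i-1},\zeta_i}U_i$. Define
$$\ell(h)=U_{-1}(0)-\frac{h_{k-1}}2,\qquad S(q)=\sup_h\Big\{\ell(h)+\frac12\int_0^1hq\Big\}.$$
We use the following two known results.

**Theorem 1** ([7], main theorem and its reduction to step paths). *For every bounded Borel function $f$,*
$$\frac1n\log\Big(2^{-n}\sum_{\mathbf x}e^{\sum_jf((H\mathbf x)_j)}\Big)\longrightarrow\inf_q\{\alpha V_f(q)+S(q)\}$$
*in expectation and in probability. The infimum is over paths with values in $[0,1)$.*

**Theorem 2** ([3, Propositions 2.2 and 2.5], in the form given in [7, Section 3]). *Given a path $h$, let $Z_{-1}=0$. Draw $Z_i$ from $N(Z_{i-1},h_i-h_{i-1})$ reweighted by $e^{\zeta_iU_i}$, and put $q_i=EU_i'(Z_i)^2$. Then $q$ is a path and $S(q)=\ell(h)+\frac12\int_0^1hq$.*

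Take $f=f_{\beta,R}=-\beta\min(|\cdot|,R)$ in Theorem 1. The left side, divided by $-\beta$, differs from $n^{-1}\min_{\mathbf x}\|H\mathbf x\|_1$ by at most $\beta^{-1}\log2+\|H\|_{\rm op}^2/(nR)$. Since $E\|H\|_{\rm op}^2=O(n)$, it follows that $\xi_n/\sqrt n$ converges in expectation and in probability, and that
$$-\sqrt\alpha\,\xi(\alpha)=\lim_{\beta,R\to\infty}\frac1\beta\inf_q\{\alpha V_{f_{\beta,R}}(q)+S(q)\}.\tag{4}$$

### 2.2 Locating the lifting parameter

Differentiating (1) gives $c^2\mathcal L'(c)=\Sigma(c)-\alpha K(c/\sqrt\alpha)$, where
$$\Sigma(c)=\log(2\Phi(c))-c\kappa(-c),\qquad K(\lambda)=\log\frac{\kappa(\lambda)}{\kappa(0)}-\lambda(\kappa(\lambda)-\lambda).$$
Both functions vanish at zero and increase, since $\Sigma'(c)=c\kappa'(-c)$ and $K'(\lambda)=\lambda(1-\kappa'(\lambda))$. At infinity,
$$\Sigma(c)=\log2-O(c\kappa(-c)),\qquad K(\lambda)=\log(\lambda\sqrt{\pi/2})-1+O(\lambda^{-2}),\qquad K'(\lambda)\sim\lambda^{-1}.$$
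Because $\kappa'$ increases and $\kappa'(0)=2/\pi>1/2$, we have $\mathcal L'>0$ on an interval $(0,c_0]$ that does not depend on $\alpha$. Also, $\mathcal L'(c)<0$ for large $c$. Hence (1) has a maximizer $c_*\ge c_0$. Fix one and put
$$\lambda_*=c_*/\sqrt\alpha,\qquad \rho=\kappa(-c_*),\qquad \kappa_*=\kappa(\lambda_*).$$
Then $\alpha K(\lambda_*)=\Sigma(c_*)\in[\Sigma(c_0),\log2]$.

If $\alpha$ is bounded away from zero, this equation bounds $\lambda_*$. Then $K(\lambda_*)$ is comparable to $\lambda_*^2$, so $c_*$ is bounded as well.

If $\alpha\to0$, the equation forces $\log\lambda_*\gtrsim1/\alpha$. Thus eventually $c_*^2\ge\lambda_*$, and $\rho$ decays faster than every power of $1/\lambda_*$. It follows that $K(\lambda_*)=\alpha^{-1}\log2+O(\lambda_*^{-2})$, and therefore
$$\lambda_*=e\sqrt{2/\pi}\;2^{1/\alpha}\big(1+O(\lambda_*^{-2})\big),\qquad c_*^2=\frac{2e^2}\pi\alpha4^{1/\alpha}+O(\alpha).$$

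**Lemma 1.** *For all $\alpha>0$, $\Delta(\alpha)\asymp\kappa_*^{4/3}\rho^{5/3}$. For each fixed $p$, the quantity $\rho\,(1+c_*+\lambda_*+1/\alpha)^p$ is bounded uniformly in $\alpha$ and tends to zero as $\alpha\to0$.*

*Proof.* Combine the two cases above with $\rho\asymp e^{-c_*^2/2}$ and $\kappa_*\asymp1+\lambda_*$. ∎

### 2.3 Tilting Brownian motion

For $a\ne0$, let $u(t,x)=Ee^{a|x+\sqrt{1-t}\,g|}$ and $U=\log u$. Given a Brownian motion $B$, solve $dX_t=U_x(t,X_t)\,dt+dB_t$ with $X_0=0$. This is the Föllmer process, whose law is Wiener measure reweighted by $e^{a|X_1|}$. In particular, $X_t$ has density $\phi_t\,u(t,\cdot)/u(0,0)$. Define
$$M_t=E[\operatorname{sign}X_1\mid\mathcal F_t]=a^{-1}U_x(t,X_t),\qquad \tau_a(t)=EM_t^2.$$
Then $dM_t=\sigma_t\,dB_t$ with $\sigma_t=a^{-1}U_{xx}(t,X_t)$. Positive $a$ will describe the layer $\mathbf x$, and negative $a$ the layer $\mathbf y$. We also put
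$$G_p(v)=e^{-v/2}(1+v/p)^{-1/2},\qquad b_0=0.886.$$

**Lemma 2.** *The function $\tau_a$ is a continuous increasing bijection of $[0,1]$. We have $E|X_1|=a+\kappa(-a)$ and*
$$E\sigma_t=\kappa(-a)+a(1-\tau_a(t)),\qquad \frac{a^2}2\int_0^1\tau_a=aE|X_1|-\log Ee^{a|g|}.\tag{5}$$
*For $t<1$ and $w=a\sqrt{1-t}$,*
$$\frac1{\sqrt{1+t(w+\kappa(-w))^2}}\le\frac{(1-\tau_a(t))\,\kappa(-w)}{\sqrt{1-t}\;\kappa(-a)}\le1.\tag{6}$$
*If $a>0$ and $v=a^2t$, then*
$$1-\tau_a(t)\le G_{\pi/2}(v),\qquad\text{and}\qquad 1-\tau_a(t)\ge G_{b_0}(v)\ \text{ when }a\ge3.5,\ v\le1.5.\tag{7}$$
*If $a=-\lambda<0$ and $b=\lambda(\kappa(\lambda)-\lambda)\in(0,1)$, then*
$$b+\lambda^2\tau_a(t)\le\frac{b\,\kappa(\lambda)^2}{\kappa(\lambda\sqrt{1-t})^2}\le\frac b{1-t}.\tag{8}$$

*Proof.* Since $u_{xx}=a^2u+2a\phi_{1-t}$, we have $\sigma_t=a(1-M_t^2)+2\phi_{1-t}(X_t)/u(t,X_t)$. The last term has mean $2\phi(0)/u(0,0)=\kappa(-a)$, which gives the first identity in (5). In particular $E\sigma_t>0$, so $\tau_a$ is strictly increasing. The second identity is Girsanov's formula for the relative entropy of $X$. The value of $E|X_1|$ follows by differentiating $\log Ee^{a|g|}$.

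Split $u=u_++u_-$ according to the sign of the endpoint. With $y=x/\sqrt{1-t}$,
$$u_\pm=\frac{\phi(y)}{\kappa(-w\mp y)}=e^{w^2/2\pm ax}\,\Phi(w\pm y),\qquad 1-M^2=\frac{4u_+u_-}{u^2}.\tag{9}$$
Integrating against the density of $X_t$ gives
$$1-\tau_a(t)=\sqrt{1-t}\;\kappa(-a)\,E\frac2{\kappa(-w+\sqrt tg)+\kappa(-w-\sqrt tg)}.$$
Convexity of $\kappa$ gives the upper bound in (6). Log-concavity gives $\kappa(-w+y)\le\kappa(-w)e^{(w+\kappa(-w))y}$. Together with $\cosh y\le e^{y^2/2}$, this gives the lower bound.

Now let $a>0$. The quantity $4u_+u_-/u$ is the minimum over $\mu$ of $u_+(1-\mu)^2+u_-(1+\mu)^2$. Taking $\mu=\tanh ax$ bounds it by
$$e^{w^2/2}\operatorname{sech}^2(ax)\big[e^{-ax}\Phi(w+y)+e^{ax}\Phi(w-y)\big]\le2e^{w^2/2}\Phi(w)\operatorname{sech}(ax).$$
Here we used that $e^{\mp ax}$ and $\Phi(w\pm y)$ are oppositely ordered, and that $\Phi(w+y)+\Phi(w-y)\le2\Phi(w)$. Hence $1-\tau_a(t)\le e^{-v/2}E\operatorname{sech}(\sqrt vg)$. The function $\operatorname{sech}x-e^{-x^2/\pi}$ has integral zero and changes sign once as $|x|$ grows, from negative to positive. Its mean under any centered normal law is therefore nonpositive. This proves the upper bound in (7).

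For the lower bound in (7), rewrite the left inequality in (6) as
$$1-\tau_a(t)\ge\frac{\Phi(w)}{\Phi(a)}e^{-v/2}\Big[1+v\Big(w^{-2}+\big(1+\kappa(-w)/w\big)^2\Big)\Big]^{-1/2}.$$
In the stated range, $w^2\ge10.75$ and $\kappa(-w)\le0.002$. The square bracket is then at most $1+1.095v$, and $\Phi(a)/\Phi(w)\le e^{0.0004v}$. So the right side is at least $e^{-v/2}(1+1.1v)^{-1/2}\ge G_{b_0}(v)$.

Finally, let $a=-\lambda$. The function $e^{-\lambda|x|}$ is log-concave and is a mixture of the functions $e^{-sx^2/2}$. The same holds for $u(t,\cdot)$. Let $E_x$ denote the mean under its mixing measure reweighted by $e^{-sx^2/2}$. Then
$$0\le-U_{xx}(t,x)=E_xs-x^2\operatorname{Var}_xs\le E_0s=-U_{xx}(t,0)=2U_t(t,0).$$
By (5), $Y(t):=b+\lambda^2\tau_a(t)$ equals $-EU_{xx}(t,X_t)$. Thus $Y'=EU_{xx}^2\le2U_t(t,0)Y$, and integration gives the first inequality in (8). The second holds because $\psi$ increases. ∎

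### 2.4 Raising the lifted lower bound

We first derive a bound with two lifting parameters. Let $0<c<d$ and $0<\epsilon<1$. Put $Q=T_{\epsilon,d}|\cdot|$, and let $\delta$ be the mean of $1-(Q')^2$ under the density proportional to $e^{cQ}\phi_{1-\epsilon}$.

For large $\beta$, apply Theorem 2 with
$$(\zeta_1,\zeta_2)=\frac{(c,d)}{\beta\sqrt\alpha},\qquad h=\alpha\beta^2\,(0,\,1-\epsilon,\,1).$$
It produces a path $q=(0,q_1,q_2)$. After rescaling by $\beta\sqrt\alpha$, the function $\log\cosh$ tends uniformly to $|\cdot|$, and its derivative tends to the sign function. So $q_1\to1-\delta$ and $q_2\to1$ as $\beta\to\infty$. Moreover,
$$\int_0^1hq-h_2=-\alpha\beta^2(1-q_2)-\zeta_1h_1q_1-\zeta_2(h_2q_2-h_1q_1),$$
$$T_{1-q_2,1}(-\beta|\cdot|)\le-\beta|\cdot|+\tfrac12\beta^2(1-q_2).$$
The second line follows from $|x+y|\ge|x|+y\operatorname{sign}x$. The terms containing $\beta^2(1-q_2)$ cancel in $\alpha V+S$. Using this path in (4), with $R\to\infty$ and then $\beta\to\infty$, we obtain
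$$-\xi(\alpha)\le T_{1-\epsilon,c}T_{\epsilon,d}|\cdot|(0)+\sqrt\alpha\,T_{1-\delta,c/\sqrt\alpha}T_{\delta,d/\sqrt\alpha}(-|\cdot|)(0)-\frac c2-\frac{d-c}2(\epsilon+\delta-\epsilon\delta).\tag{10}$$
At $d=c$ the right side would equal $-\mathcal L(c)$.

For a small absolute constant $\vartheta>0$, choose
$$c=c_*,\qquad \epsilon=\vartheta\,\kappa_*^{4/3}\rho^{2/3},\qquad d=c+\vartheta/\sqrt\epsilon.$$
By Lemma 1, we may assume that $\epsilon\le1/2$ and $d\sqrt\epsilon\le1$ for all $\alpha$. Then $0\le Q(x)-|x|\lesssim\sqrt\epsilon$, so the density defining $\delta$ is comparable to $\rho\,e^{c|x|}\phi_{1-\epsilon}(x)$. By (9), the quantity $1-Q'(\sqrt\epsilon y)^2$ is at most $8\Phi(1-|y|)$ for all $y$, and at least an absolute constant for $|y|\le1$. Consequently
$$\delta\asymp\rho\sqrt\epsilon,\qquad \frac{d^2\delta}\alpha\lesssim\lambda_*^2\rho\sqrt\epsilon+\frac{\vartheta^{3/2}\rho^{2/3}}\alpha\lesssim\sqrt\vartheta,\tag{11}$$
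with constants independent of $\vartheta$. We may therefore also assume that $\delta\le1/2$ and $d^2\delta/\alpha\le1$.

The entropy identity in (5), applied to the process started at $x$, gives
$$\partial_aT_{1,a}|\cdot|(x)=\frac12\int_0^1EM_t^2\,dt<\frac12.$$
At $a=0$ this derivative is $\frac12\operatorname{Var}|x+g|<\frac12$. By continuity, it is at most $\frac12-c_1$ on $[-1,1]^2$, for an absolute constant $c_1\in(0,\frac12)$. Scaling, together with $T_{s,a}(-|\cdot|)=-T_{s,-a}|\cdot|$, now yields
$$T_{\epsilon,d}|\cdot|\le T_{\epsilon,c}|\cdot|+\frac{(d-c)\epsilon}2,$$
$$T_{\delta,d/\sqrt\alpha}(-|\cdot|)\le T_{\delta,\lambda_*}(-|\cdot|)+\frac{(d-c)\delta}{2\sqrt\alpha}-\mu\mathbf 1_{[-\sqrt\delta,\sqrt\delta]},\qquad \mu=\frac{c_1(d-c)\delta}{\sqrt\alpha}.$$

Let $p=P(|X_{1-\delta}|\le\sqrt\delta)$ for the process with $a=-\lambda_*$. Since $\lambda_*^2\delta\le1$, the formula for the density of $X_{1-\delta}$ gives $p\gtrsim\kappa_*\sqrt\delta$. Since $\lambda_*\mu\le1$, the indicator changes the value of $T_{1-\delta,\lambda_*}$ at zero by
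$$\lambda_*^{-1}\log\big(1-p(1-e^{-\lambda_*\mu})\big)\le-p\mu/2.$$
Substituting into (10), we find an absolute constant $c_2>0$ such that
$$\xi(\alpha)-L(\alpha)\ge(d-c)\,\delta\,\big(c_2\kappa_*\sqrt\delta-\epsilon/2\big).\tag{12}$$
This gives the first half of (2).

**Lemma 3.** *For every $\alpha>0$, $\ \xi(\alpha)-L(\alpha)\gtrsim\Delta(\alpha)$.*

*Proof.* By (11), $\kappa_*\sqrt\delta\asymp\vartheta^{-3/4}\epsilon$ and $(d-c)\delta\asymp\vartheta\rho$. Fix $\vartheta$ so small that the last factor in (12) is at least $\epsilon$. The right side of (12) is then at least a constant times $\rho\epsilon$, and Lemma 1 applies. ∎

## 3 Upper-bounding the ground state energy of the minmax form

### 3.1 Reducing the upper bound to majorization

We need two standard inequalities. The first is the easy half of the control representation of the Parisi recursion.

**Theorem 3** (see [11]). *Let $\gamma\ge0$ be a step function on $[0,1]$, let $\theta$ be a bounded deterministic function, and let $f$ be Lipschitz. Compose the operators $T_{\int_J\theta^2,\,\gamma|_J}$ over the successive steps $J$ of $\gamma$, apply the composition to $f$, and evaluate at zero. For every bounded progressively measurable process $\nu$, the result is at least*
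$$Ef\Big(\int_0^1\theta\,dB+\int_0^1\gamma\theta^2\nu\,dt\Big)-\frac12E\int_0^1\gamma\theta^2\nu^2\,dt.$$

Indeed, the recursion solves $U_t+\frac12\theta^2(U_{xx}+\gamma U_x^2)=0$, so the claim follows from Itô's formula and $2\nu U_x-U_x^2\le\nu^2$.

**Theorem 4** ([17]). *Let $r_1,r_2:[0,s_1]\to[0,1]$ be nonincreasing. Suppose that $\int_0^s(r_1-r_2)\ge0$ for all $s\le s_1$, with equality at $s=s_1$. Then $\int_0^{s_1}F(r_1)\ge\int_0^{s_1}F(r_2)$ for every continuous convex $F$ on $[0,1]$.*

We now choose parameters afresh. Let $\lambda>0$, $d=\lambda\sqrt\alpha$ and $0<c<d$. Associate a decreasing profile with each layer:
$$r_x(v)=1-\tau_c(v/c^2)\quad(0\le v\le c^2),\qquad r_y(v)=1-\tau_{-\lambda}^{-1}(v/d^2)\quad(0\le v\le d^2).$$
Put
$$\eta=\frac{\kappa(-c)}c,\qquad \delta=r_y(c^2),\qquad I=\int_{c^2}^{d^2}r_y,\qquad D(s)=\int_0^s(r_x-r_y).$$
By (5), $\int_0^{c^2}r_x=2\Sigma(c)$ and $\int_0^{d^2}r_y=2\alpha K(\lambda)$. In this subsection we assume that
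$$D(c^2)=2\Sigma(c)-2\alpha K(\lambda)+I=0,\qquad D\ge0\ \text{ on }[0,c^2].\tag{13}$$

Fix any path $q$ with values below one. Let $\gamma(t)$ be the Lebesgue measure of $\{q\le t\}$, and let $\chi(t)=\int_t^1\gamma$. The function $\chi$ is concave, and it is positive on $[0,1)$. Hence
$$F(r)=\frac{(r+\eta)^2}{\chi(1-r)}=\sup_{\theta\ge0}\big\{2\theta(r+\eta)-\theta^2\chi(1-r)\big\}$$
is an increasing limit of continuous convex functions on $[0,1]$. We will bound both $S(q)$ and $V_f(q)$ in terms of this one function.

**The entropy term.** Let $M,\sigma,\tau$ correspond to $a=c$. For a bounded $\theta\ge0$, put $A(s)=\int_0^s\theta^2$, $\hat\gamma=\gamma\circ\tau$ and $h=A\circ\tau^{-1}\circ q$. Since $T_{s,1}\log\cosh=\log\cosh+s/2$, the recursion in Theorem 3 with data $\hat\gamma,\theta,\log\cosh$ has the value $\ell(h)+A(1)/2$. Integration by parts gives $\int hq=A(1)-\int\hat\gamma\,d(A\tau)$. Take $\nu=M$ and use $\log\cosh z\ge M_1z-\log2$. Then
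$$S(q)+\log2\ge\int_0^1\theta\,E\sigma_s\,ds+\frac12\int\hat\gamma\,\tau\,dA-\frac12\int\hat\gamma\,d(A\tau)=\int_0^1\Big(\theta\,E\sigma_s-\frac12\theta^2\chi(\tau(s))\Big)ds.$$
By (5), $E\sigma_s=c(1-\tau(s)+\eta)$. Optimizing over $\theta$ gives
$$S(q)\ge-\log2+\frac12\int_0^{c^2}F(r_x(v))\,dv.\tag{14}$$

**The energy term.** Let $N$ and $Z$ be the martingale and the endpoint of the process with $a=-\lambda$. Put $t_0=1-\delta$. Apply Theorem 3 with $\theta=1$ and
$$\nu_t=-\lambda\int_0^{t\wedge t_0}\frac{1-s+\eta}{\chi(s)}\,dN_s.$$
This control is bounded, because the integrand is deterministic and Lipschitz on $[0,t_0]$ and $|N|\le1$. Since $\int\gamma\nu\,dt=\int\chi\,d\nu$, the controlled endpoint is
$$W=B_1-\lambda\int_0^{t_0}(1-s+\eta)\,dN_s,$$
which does not depend on $q$. Also, $E\int\gamma\nu^2dt=\int\chi\,d(E\nu^2)=\alpha^{-1}\int_0^{c^2}F(r_y)$. Therefore
$$\alpha V_{f_{\beta,R}}(q)\ge-\alpha\beta\,E|W|-\frac12\int_0^{c^2}F(r_y(v))\,dv.\tag{15}$$

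Add (14) and (15). By (13), Theorem 4 and monotone convergence, the two integrals have a nonnegative total for every $q$. So (4) gives $\xi(\alpha)\le\sqrt\alpha\,E|W|$.

It remains to estimate $E|W|$. Since $Z=B_1-\lambda\int_0^1N_t\,dt$, we have
$$W=Z-\lambda\eta N_{t_0}+\lambda\int_{t_0}^1(N_t-N_{t_0})\,dt,\qquad |W-Z|\le\omega:=\lambda(\eta+2\delta).$$
As $N_1=\operatorname{sign}Z$, it follows that $|W|\le N_1W+2(\omega-|Z|)_+$. The density of $|Z|$ is at most $\kappa(\lambda)$, and $EN_1N_t=\tau_{-\lambda}(t)$. Hence
$$\alpha\lambda E|W|\le\alpha\lambda E|Z|-c\kappa(-c)+I+\alpha\lambda\kappa(\lambda)\omega^2.\tag{16}$$
We record the resulting criterion.

**Lemma 4.** *Let $0<c<d=\lambda\sqrt\alpha$ satisfy (13). Then*
$$\xi(\alpha)\le\mathcal L(d)+\frac1d\log\frac{\Phi(d)}{\Phi(c)}+\frac I{2d}+\sqrt\alpha\,\kappa(\lambda)\lambda^2(\eta+2\delta)^2.\tag{17}$$

*Proof.* By (5) and the equality in (13),
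$$\alpha\lambda E|Z|=-\alpha\log Ee^{-\lambda|g|}-\Sigma(c)-I/2.$$
Insert this into (16) and divide by $d$. ∎

### 3.2 Matching the lower bound

Using one fixed $\mathbf x$ gives $\xi(\alpha)\le\sqrt{2\alpha/\pi}$, while $L(\alpha)\ge\mathcal L(0+)=(\sqrt\alpha-1)\sqrt{2/\pi}$. So the gap is always at most $\sqrt{2/\pi}$, and it suffices to prove the upper bound in (2) for small $\alpha$.

Let $\delta=C_0(\kappa_*\rho^2)^{2/3}$, where $C_0$ is a large absolute constant. We take $\alpha$ small in terms of $C_0$. For $|\lambda^2-\lambda_*^2|\le1$, put $d=\lambda\sqrt\alpha$ and $c^2=d^2\tau_{-\lambda}(1-\delta)$, so that $r_y(c^2)=\delta$. By (6) and Lemma 1,
$$1-c^2/d^2\lesssim\kappa_*\sqrt\delta,\qquad c^2=c_*^2+o(1),\qquad \kappa(-c)\sim\rho,\qquad I\lesssim d^2\kappa_*\delta^{3/2}.\tag{18}$$
In particular, both $I$ and $\Sigma(c)-\Sigma(c_*)$ are $o(\alpha/\lambda_*^2)$. At the two ends of the allowed interval, $\alpha K(\lambda)-\Sigma(c_*)\sim\pm\alpha/(2\lambda_*^2)$. By continuity, some $\lambda$ in the interval gives $D(c^2)=0$. Fix this $\lambda$.

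We first show that $D\ge0$ on $[0,1/\alpha]$. By (8), $r_y(v)\le\alpha/(\alpha+v)$. For $v\le1/4$, (7) gives $r_x(v)\ge1-2v\ge\alpha/(\alpha+v)$. For $1/4\le s\le1/\alpha$ we then have
$$D(s)\ge\frac3{16}-\alpha\log(1+\alpha^{-2})>0.$$

Since $D(c^2)=0$, it remains to prove $r_x\le r_y$ on $[1/\alpha,c^2]$. We have $r_x(v)\le e^{-v/2}$ by (7). The upper bound in (6) gives
$$\psi\big(\lambda\sqrt{r_y(v)}\big)\ge\psi(\lambda)\Big(1-\frac v{d^2}\Big),\qquad\text{and hence}\qquad 1-\frac v{d^2}\le\frac{\kappa(\lambda)}{\kappa(0)}\sqrt{r_y(v)}.\tag{19}$$
Since $1-\psi(\lambda)\le\lambda^{-2}$, the first inequality implies $1+\lambda^2r_y(v)\ge2c_3d^2/v$ for $v\ge\alpha$, where $c_3\in(0,1/2)$ is an absolute constant. We distinguish three ranges.

- If $1/\alpha\le v\le c_3d^2$, then $r_y(v)\ge c_3\alpha/v\ge e^{-v/2}$.
- If $c_3d^2\le v\le c^2-1$, then (19) gives $r_y(v)\ge\lambda^{-6}$. This exceeds $e^{-v/2}$ because $d^2\gtrsim\lambda$.
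- If $c^2-1\le v\le c^2$, then (6), (18) and (19) give
$$r_x(v)\lesssim\rho\sqrt{1-v/d^2}\lesssim\rho\,\kappa_*^{1/2}\,r_y(v)^{1/4}\le C_0^{-3/4}r_y(v).$$
The last step uses $r_y(v)\ge\delta$. The implied constants do not depend on $C_0$, so a large $C_0$ gives $r_x\le r_y$.

Thus (13) holds, and we obtain the second half of (2).

**Lemma 5.** *For every $\alpha>0$, $\ \xi(\alpha)-L(\alpha)\lesssim\Delta(\alpha)$.*

*Proof.* For small $\alpha$, apply (17) and use $\mathcal L(d)\le L(\alpha)$. By (18), the first error term is at most
$$\kappa(-c)(1-c/d)\lesssim\rho\,\kappa_*\sqrt\delta\asymp\kappa_*^{4/3}\rho^{5/3}.$$
Each of the other two is at most $\rho^2$ times a fixed power of $\lambda_*$. Lemma 1 finishes the proof. ∎

### 3.3 Evaluating the square case

Let $\alpha=1$, $c=3.5$ and $d=\lambda\in[3.61,3.611]$. Every decimal below comes from evaluating elementary functions and $\Phi$ at specified points. The basic values are
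$$\kappa(3.61)\approx3.855268,\qquad \kappa(3.611)\approx3.856213,\qquad \kappa(-3.5)\approx8.7289\times10^{-4},$$
$$K(3.61)\approx0.689815,\qquad K(3.611)\approx0.690011,\qquad \Sigma(3.5)\approx0.689859.$$
On this interval of $\lambda$ we have $13.917<\lambda\kappa(\lambda)<13.925$ and $0.24438<\mathcal L(\lambda)<0.24439$. The constant $b$ in (8) is below $b_0=0.886$.

**Choosing $\lambda$.** Write $x=\lambda\sqrt{r_y(v)}$. Since $0<\kappa(x)-x\le\kappa(0)$, the lower bound in (6) gives
$$\frac x{0.798+x}\le\psi(x)\le\sqrt{1+2/\pi}\;\frac{\lambda^2-v}{\lambda\kappa(\lambda)}\le0.092(\lambda^2-v).$$
For $v\ge c^2$ we have $\lambda^2-v\le0.79$, and so $r_y(v)\le4.82\times10^{-4}(\lambda^2-v)^2$. Thus
$$\delta\le3.01\times10^{-4},\qquad I\le7.93\times10^{-5}.\tag{20}$$
It follows that $D(c^2)$ is positive at $\lambda=3.61$ and negative at $\lambda=3.611$. Fix a $\lambda$ at which it vanishes.

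**Bounding $r_y$.** In (8), bound $\kappa(x)$ from below by its tangent at $\lambda$. This gives $\sqrt{r_y(v)}\le1-b^{-1}\big(1-\sqrt{b/(b+v)}\big)$, and the right side increases with $b$. With $y=1+v/b_0$ and $b_1=1/b_0-1$, we get
$$r_y(v)\le\bar r(v):=\Big(\frac1{b_0\sqrt y}-b_1\Big)^2.$$
For lower bounds, put $z=13.03-v$. The first inequality in (19) holds for all parameters and gives $x\ge z\kappa(x)/13.925$. The tangents at $1/2$ and at $0$ give $\kappa(x)\ge0.7753+0.7315x$ and $\kappa(x)\ge0.7978+0.6366x$. Therefore
$$r_y(v)\ge\underline r(v):=\Big(\frac z{64.86-3.4z}\Big)^2,\qquad r_y(v)\ge\Big(\frac z{63.03-2.88z}\Big)^2.\tag{21}$$

The integrals we need have closed forms:
$$\int_v^\infty G_p=\frac{2\sqrt p\,e^{-v/2}}{\kappa(\sqrt{p+v})},\qquad \int_0^v\bar r=\frac{\log y}{b_0}-4b_1(\sqrt y-1)+b_1^2v.$$
An antiderivative of $\underline r$ in the variable $z$ is $3.4^{-2}\big[z+2z_0\log(z_0-z)+z_0^2/(z_0-z)\big]$, where $z_0=64.86/3.4$. These formulas give
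$$\int_0^{1.5}G_{b_0}>0.823,\qquad \int_{1.5}^\infty G_{\pi/2}<0.550,\qquad \int_{2.8}^\infty G_{\pi/2}<0.253,$$
$$\int_0^{1.5}\bar r<0.814,\qquad \int_0^{2.8}\bar r<1.121,\qquad \int_{2.8}^{10.63}\underline r>0.255.\tag{22}$$

We check $D\ge0$ on four intervals. On each of the first three, we use a function that first increases and then decreases, so only its endpoint values need checking.

**The interval $[0,1.5]$.** By (7), $D(s)\ge\int_0^s(G_{b_0}-\bar r)$. The integrand has the sign of $e^{-v/4}y^{1/4}+b_1\sqrt y-1/b_0$. This expression vanishes at $v=0$ and is concave while $b_0+v\le3$. So the integral first increases and then decreases. It is positive at $s=1.5$ by (22).

**The interval $[1.5,2.8]$.** Here
$$D(s)\ge2\Sigma(c)-\int_s^\infty G_{\pi/2}-\int_0^s\bar r.$$
The derivative of the right side is $G_{\pi/2}-\bar r$. It can change sign only from positive to negative, because on this interval
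$$(\log G_{\pi/2})'<-0.61,\qquad (\log\bar r)'=-\frac1{(b_0+v)\big(1-(1-b_0)\sqrt y\big)}>-0.55.$$
Both endpoint values are positive by (22), since $2\Sigma(c)>1.379$.

**The interval $[2.8,10.63]$.** Here $D(s)-D(10.63)\ge\int_s^{10.63}(\underline r-G_{\pi/2})$. We have
$$\Big(\log\frac{\underline r}{G_{\pi/2}}\Big)''\le-\frac2{z^2}+\frac2{(v+6.04)^2}-\frac1{2(v+\pi/2)^2}<0.$$
For $v\ge3.5$, the first term dominates the second. For $v\le3.5$, the positive term is below $0.026$ and each negative term is below $-0.019$. Also,
$$\underline r(10.63)>1.79\times10^{-3}>1.77\times10^{-3}>G_{\pi/2}(10.63).$$
Hence $\underline r-G_{\pi/2}$ can change sign only from negative to positive. The integral vanishes at $s=10.63$ and is positive at $s=2.8$ by (22). So $D(s)\ge D(10.63)$ throughout the interval.

**The interval $[10.63,12.25]$.** Since $D(12.25)=0$, it suffices to show that $r_x\le r_y$. Here $0.78\le z\le2.4$. Put $w^2=c^2-v=z-0.78$. The function $w\Phi(w)$ is concave in $w^2$, and its tangent at $w=0.8$ gives $w\Phi(w)\le0.6375(z-0.43)$. By (6) and the second bound in (21),
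$$r_x(v)\le\frac{w\Phi(w)}{c\Phi(c)}e^{-v/2}\le2.7\times10^{-4}(z-0.43)e^{z/2},\qquad r_y(v)\ge\frac{z^2e^{0.091z}}{3973}.$$
It is therefore enough that
$$\frac{z^2}{z-0.43}\ge0.86z+0.81\ge1.073\,e^{0.409z}.$$
The first inequality says that $0.14z^2-0.4402z+0.3483\ge0$, and this quadratic has negative discriminant. By convexity, the second needs checking only at the endpoints. There the line takes the values $1.4808$ and $2.874$, while the exponential term is below $1.477$ and $2.864$.

This verifies (13), and (3) follows.

**Lemma 6.** *We have $0<\xi(1)-L(1)<7\times10^{-5}$ and $0.24438<\xi(1)<0.24446$.*

*Proof.* By (20), the three error terms in (17) are at most $2.23\times10^{-5}$, $1.10\times10^{-5}$ and $3.65\times10^{-5}$. Together with Lemma 3, this gives
$$\mathcal L(\lambda)\le L(1)<\xi(1)<\mathcal L(\lambda)+7\times10^{-5}.$$
Finally, $0.24438<\mathcal L(\lambda)<0.24439$. ∎

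## 4 Conclusion

The lifted bound of [1] for the Gaussian minmax form can be improved at every aspect ratio, and (2) gives the order of the largest possible improvement. One additional level of lifting already achieves this order. In the square case, all further levels together add less than $7\times10^{-5}$.

We have not shown that $(\xi(\alpha)-L(\alpha))/\Delta(\alpha)$ converges as $\alpha\to0$. The upper and lower bounds both act at the overlap scale $1-q\asymp(\kappa_*\rho^2)^{2/3}$, which suggests that a limiting variational problem at that scale determines the constant.
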